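# Largest Entries of Sample Covariance Matrices from Weakly Dependent Normal Populations at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest off-diagonal entry of the sample covariance matrix of $n$ observations from a centered $p$-dimensional normal population with unit variances. We let $p\to\infty$ and allow any $n\ge2$, bounded or not. The correlations are assumed to stay away from $\pm1$ and to satisfy a homogeneity condition, and all but $p^{o(1)}$ of them in each row are assumed to be $o(\min\{(\log p)^{-1/2},\sqrt n/\log p\})$. We prove that the number of entries above a high level is asymptotically Poisson. The Poisson mean is the expected number of such entries times an explicit factor, which tends to one if and only if $n\log\log p/\sqrt{\log p}\to\infty$. For populations with a common correlation in a band of width $p^{o(1)}$, and for stationary populations with Berman's condition and a positive correlation at some lag, we give explicit norming constants. A fixed positive correlation then produces a second phase transition, at $\log p\asymp n$.

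*Key words and phrases.* Poisson approximation, Gumbel distribution, sample covariance matrices, weak dependence, phase transition.

## 1. Introduction and Main Results

Many tests for the structure of a large covariance matrix use the largest off-diagonal entry of the sample covariance matrix. For dependent populations, the available limit theorems require $\log p$ to be at most a small power of the sample size. We remove this requirement for weakly dependent normal populations.

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. $N_p(\boldsymbol 0,\boldsymbol R)$, where $\boldsymbol R=(r_{ij})$ is a correlation matrix. Denote the columns of the $n\times p$ data matrix by $Y_1,\dots,Y_p$, and put

$$S_{ij}=\langle Y_i,Y_j\rangle,\qquad J_n=\frac1n\max_{1\le i<j\le p}S_{ij},\qquad L=\log p .$$

For independent coordinates, Jiang (2004) found the Gumbel limit, and Heiny et al. (2021) proved point process convergence. Cai and Jiang (2012) treated sample *correlations* of independent normal coordinates up to super-exponential dimension.

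For dependent coordinates, Cai and Jiang (2011) studied the entries outside the band of a banded population. Fan and Jiang (2019) studied equi-correlated normal populations with $L=o(n^{1/3})$, and Heiny et al. (2026) extended their results to larger correlations and to non-normal data. Jiang and Pham (2025) studied the largest sample correlation for autoregressive and monotone Toeplitz populations with $L=o(n^{1/5})$. Our starting point is the following theorem on 1-dependent populations.

**Lemma 1.1** (Theorem 1.8 of Zhang et al., 2024, for $\lambda\ne2-\sqrt2$). *Let $\boldsymbol R$ be tridiagonal with $r_{i,i+1}=\rho=\rho_n$ and $\sup_n|\rho_n|<1/2$. Suppose that $p\to\infty$, $L=o(n^{1/3})$ and $\rho\sqrt{n/L}\to\lambda\in[-\infty,\infty]$. Let $\xi$ have distribution function $\exp(-e^{-x/2}/(4\sqrt{2\pi}))$. Then*

$$4\sqrt L\Big(\sqrt nJ_n-2\sqrt L+\frac{\log L}{4\sqrt L}\Big)\xrightarrow{d}\xi\quad\text{if }\lambda<2-\sqrt2,$$

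$$2\sqrt{2L}\Big(\frac{\sqrt n(J_n-\rho)}{\sqrt{1+\rho^2}}-\sqrt{2L}+\frac{\log(L/8)}{2\sqrt{2L}}\Big)\xrightarrow{d}\xi\quad\text{if }\lambda>2-\sqrt2 .$$

Zhang et al. (2024, Remark 1.14) leave wider bands and more general dependence open. We treat both, with no relation between $n$ and $p$. All limits below are taken along an arbitrary sequence of triples $(n,p,\boldsymbol R)$ with $p\to\infty$ and $n\ge2$. The matrix $\boldsymbol R$ may be singular.

**Assumption 1.2.** There is a constant $\delta\in(0,1)$ with $|r_{ij}|\le1-\delta$ for all $i\ne j$. There are numbers $\varepsilon=\varepsilon_p\ge0$ such that

$$\varepsilon\Big(\sqrt L+\frac L{\sqrt n}\Big)\to0\qquad\text{and}\qquad D:=\max_i\#\{j:|r_{ij}|>\varepsilon\}=p^{o(1)} .$$

**Assumption 1.3.** There is a constant $\nu>0$ such that, for large $p$, all $i$ and all $x\in\mathbb R$,

$$\#\{j\ne i:r_{ij}\ge x\}\le p^{-\nu}\,\#\{(k,l):k<l,\ r_{kl}\ge x\}.$$

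The second assumption prevents a few coordinates from carrying the large correlations. It holds for every Toeplitz matrix whose largest off-diagonal entry occurs at some lag at most $p/2$ (see Section 2.4).

Let $\pi_\rho(t)$ be the probability that $S_{12}>t$ when $r_{12}=\rho$. Define

$$\mathcal N(t)=\#\{i<j:S_{ij}>t\},\qquad \Lambda(t)=E\mathcal N(t)=\sum_{i<j}\pi_{r_{ij}}(t),$$

$$w=\frac{n-1}2\log\Big(1+\frac Ln\Big),\qquad \kappa=\operatorname{erf}\Big(\frac w{2\sqrt L}\Big),\qquad \operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy .$$

**Theorem 1.4.** *Suppose that Assumptions 1.2 and 1.3 hold. If $t=t_p$ satisfies $\kappa\Lambda(t)\to\mu\in(0,\infty)$, then $\mathcal N(t)$ converges in distribution to the Poisson law with mean $\mu$. Moreover,*

$$\sup_{t\in\mathbb R}\big|P(nJ_n\le t)-e^{-\kappa\Lambda(t)}\big|\to0 .$$

*Assumption 1.3 is not needed if $L/n\to\infty$.*

Write $\mathcal G$ for a random variable with distribution function $\exp(-e^{-x})$.

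**Corollary 1.5.** *If $n\ge2$ is fixed and Assumption 1.2 holds, then*

$$nJ_n-2L-\frac{n-3}2\log L-\log\log L-\log\frac{n-1}{8\sqrt\pi\,\Gamma(n/2)}\xrightarrow{d}\mathcal G .$$

To give norming constants in general, we define for $|\rho|<1$ and $s\ge\rho$

$$v(\rho,s)=\frac{1-\rho^2+\sqrt{(1-\rho^2)^2+4s^2}}2,\qquad \theta(\rho,s)=\frac{s/v-\rho}{1-\rho^2},\qquad \sigma(\rho,s)=\sqrt{n(v^2+s^2)},$$

$$I_\rho(s)=\frac{v-\rho s}{1-\rho^2}-1-\frac12\log v,\qquad g_n=\frac{(n/2)^{(n-1)/2}e^{-n/2}}{\Gamma(n/2)} .$$

Given $\rho$ and $m\ge1$, put $(\rho_0,N_0)=(0,\kappa p^2/2)$ and $(\rho_1,N_1)=(\rho,\kappa mp)$. For $j=0,1$, let $s_j>\rho_j$ solve $nI_{\rho_j}(s_j)=\log N_j$, and set

$$\theta_j=\theta(\rho_j,s_j),\qquad t_j=ns_j-\frac1{\theta_j}\log\frac{\theta_j\,\sigma(\rho_j,s_j)}{g_n}.\tag{1.1}$$

**Theorem 1.6.** *Let $r_{ij}=r_{|i-j|}$, and suppose that one of the following holds.*

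*(a) $r_k=\rho$ for $1\le k\le m$ and $r_k=0$ for $k>m$, where $\rho$ and $m=p^{o(1)}$ may vary along the sequence.*

*(b) $(r_k)$ is a fixed autocorrelation sequence with $r_k\log k\to0$, and $\rho=\max_{k\ge1}r_k$ is positive and is attained at exactly $m$ lags.*

*Then*

$$\sup_{t\in\mathbb R}\Big|P(nJ_n\le t)-\exp\big(-e^{-\theta_0(t-t_0)}-e^{-\theta_1(t-t_1)}\big)\Big|\to0 .$$

The decay condition in (b) is that of Berman (1964). We speak of the *bulk phase* if $\theta_0(nJ_n-t_0)\xrightarrow{d}\mathcal G$, and of the *band phase* if $\theta_1(nJ_n-t_1)\xrightarrow{d}\mathcal G$. For $0<\rho<1$ we shall show that $2I_\rho(s)=I_0(s)$ has a unique root $s_c>\rho$. Put $\beta_c(\rho)=I_0(s_c)/2$.

**Corollary 1.7.** *In the setting of Theorem 1.6, let $d=\theta_0(t_1-t_0)$. The bulk phase holds if $d\to-\infty$, and the band phase holds if $d\to\infty$. If $d\to d_*\in\mathbb R$ and $\theta_1/\theta_0\to\gamma$, then*

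$$P\big(\theta_0(nJ_n-t_0)\le x\big)\to\exp\big(-e^{-x}-e^{-\gamma(x-d_*)}\big).$$

*In particular:*

*(i) Let $L/n\to0$ and $\rho\sqrt{n/L}\to\lambda\in[-\infty,\infty]$. The bulk phase holds if $\lambda<2-\sqrt2$, and the band phase holds if $\lambda>2-\sqrt2$.*

*(ii) Let $L/n\to\beta\in(0,\infty)$ and $\rho\to\rho_*$. The band phase holds if $\rho_*>0$ and $\beta<\beta_c(\rho_*)$. The bulk phase holds if $\rho_*\le0$, or if $\rho_*>0$ and $\beta>\beta_c(\rho_*)$.*

*(iii) If $L/n\to\infty$, the bulk phase holds.*

Thus a fixed positive correlation governs the maximum below the threshold $L\sim\beta_c(\rho)n$ and ceases to do so above it. Numerically, $\beta_c(1/2)\approx1.12$.

*Remark 1.8.* If $L=o(n^{1/3})$, then $\kappa\to1$, and $nI_\rho(s)=n(s-\rho)^2/(2+2\rho^2)+o(1)$ at the relevant levels. The tails in Proposition 2.1 below are then asymptotic to normal tails, and part (i) with $m=1$ gives Lemma 1.1.

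Zhang et al. (2024) include the endpoint $\lambda=2-\sqrt2$ in the first case of Lemma 1.1, but this needs a further condition. For $\sqrt n\rho=(2-\sqrt2)\sqrt L+1$, formula (1.1) gives $t_0/\sqrt n=2\sqrt L+o(1)$ and $t_1/\sqrt n=2\sqrt L+1+o(1)$. Hence $\sqrt nJ_n-2\sqrt L$ tends to $1$ in probability, not to $0$. The critical window of Corollary 1.7 is the analogue of the one found by Jiang and Pham (2025, Theorem 2) for sample correlations.

*Remark 1.9.* We have $\log(1+L/n)\asymp\log L$ for $n\le L^{2/3}$, and $w/\sqrt L\to\infty$ for larger $n$. So $\kappa\to1$ if and only if $n\log L/\sqrt L\to\infty$. Under the assumptions of Theorem 1.4, this is exactly the range in which the usual approximation $e^{-\Lambda(t)}$ is valid. If $n\log L/\sqrt L\to c\in(0,\infty)$, then $\kappa\to\operatorname{erf}(c/8)$.

The factor arises as follows when $L/n\to\infty$. Given $S_{ij}>t$, the squared lengths of $Y_i$ and $Y_j$ fluctuate on the scale $\sqrt L$. With high probability, however, no column has squared length above $t+(1+o(1))w$. For independent points in a space of fixed dimension, this effect is known from the work of Matthews and Rukhin (1993) and Jammalamadaka and Janson (2015) on the largest interpoint distance. Corollary 1.5 parallels their results, and the idea of truncating the lengths goes back to that work.

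*Remark 1.10.* For $n\ge L$, Assumption 1.2 asks that $\varepsilon\sqrt L\to0$. This cannot be weakened to $\varepsilon\sqrt L=O(1)$. Indeed, for a common correlation $\rho\sim c/\sqrt L$ with $c>0$ and $L=o(n^{1/3})$, the limit is a convolution of a Gumbel law and a normal law (Fan and Jiang, 2019, Theorem 2.1). We do not claim that the term $L/\sqrt n$ is optimal, and we do not treat non-normal data.

## 2. Proof of Main Results

### 2.1. Some Notation

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $p$, $n$ or the indices. We put $h=\sqrt{L/n}$. Since $w\ge\frac12\log(1+L/2)$, we have $|\log\kappa|=O(\log L)$.

Write $i\sim j$ if $|r_{ij}|>\varepsilon$; in particular $i\sim i$. A pair $\alpha=\{i,j\}$ of distinct indices is *strong* if $i\sim j$, and *weak* otherwise. Two pairs $\alpha,\alpha'$ are *adjacent* if $i\sim k$ for some $i\in\alpha$ and $k\in\alpha'$. We write $S_\alpha$ and $r_\alpha$ for $S_{ij}$ and $r_{ij}$.

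If $r_{12}=\rho$, then $S_{12}$ has the law of $((1+\rho)\chi_n^2-(1-\rho)\tilde\chi_n^2)/2$ with independent chi-square variables. Hence $\pi_\rho(t)$ increases with $\rho$. The cumulant generating function of $S_{12}$ is $nK_\rho$, where

$$K_\rho(\theta)=-\tfrac12\log\big(1-2\rho\theta-(1-\rho^2)\theta^2\big).$$

Direct calculation shows that $\theta=\theta(\rho,s)$ solves $K_\rho'(\theta)=s$, that $e^{2K_\rho(\theta)}=v$, and that $I_\rho(s)=\theta s-K_\rho(\theta)$. Under the law tilted by $e^{\theta S_{12}}$, the rows of $(Y_1,Y_2)$ are i.i.d. centered normal with variances $v$ and covariance $s$. Also,

$$\partial_sI_\rho=\theta,\qquad \partial_s\theta=\frac1{v^2+s^2},\qquad \partial_\rho I_\rho=-\theta(1-\rho\theta)v .\tag{2.1}$$

The following estimates are uniform in $|\rho|\le1-\delta$. With $x=s-\rho>0$ we have $v^2+s^2\asymp(1+x)^2$, so

$$\theta\asymp\frac x{1+x},\qquad I_\rho(s)\asymp\frac{x^2}{1+x},\qquad\sigma\asymp\sqrt n(1+x),\qquad\theta\sigma\asymp\sqrt n\,x .\tag{2.2}$$

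As $s\to\infty$,

$$I_\rho(s)=\frac s{1+\rho}-\frac12-\frac12\log s+O(1/s),\qquad\theta=\frac1{1+\rho}+o(1),\qquad\sigma\sim\sqrt{2n}\,s .\tag{2.3}$$

### 2.2. Auxiliary Results

The four propositions below are proved in Section 3. The first is a version of the formula of Bahadur and Ranga Rao (1960) that also covers bounded $n$.

**Proposition 2.1.** *Uniformly in $n\ge2$, $|\rho|\le1-\delta$ and $s>\rho$, as $nI_\rho(s)\to\infty$,*

$$\pi_\rho(ns)=(1+o(1))\frac{g_n}{\theta\sigma}e^{-nI_\rho(s)} .\tag{2.4}$$

*If $nI_\rho(s)=\log N\to\infty$ and $t_*=ns-\theta^{-1}\log(\theta\sigma/g_n)$, then $N\pi_\rho(t_*+x/\theta)\to e^{-x}$ for every real $x$.*

Here $g_n\asymp1$. Together with (2.2), this gives

$$\pi_\rho(ns)=e^{-nI_\rho(s)}p^{o(1)}\qquad\text{if }s>\rho\text{ and }nI_\rho(s)\asymp L .\tag{2.5}$$

**Proposition 2.2.** *Suppose that Assumption 1.2 holds, and fix $q$ and $M$. Let $B_1,\dots,B_q$ be sets of one or two indices such that $i\not\sim j$ whenever $i,j$ lie in different sets. Let $A_k$ be an event determined by the Gram matrix of $(Y_i)_{i\in B_k}$. Then, uniformly in the sets and the events,*

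$$P\Big(\bigcap_{k\le q}A_k\Big)=(1+o(1))\prod_{k\le q}P(A_k)+O(p^{-M}).$$

**Proposition 2.3.** *Suppose that Assumptions 1.2 and 1.3 hold, $L/n\to\beta\in[0,\infty)$ and $\Lambda(t)\to\mu\in(0,\infty)$. Then $\mathcal N(t)\xrightarrow{d}\mathrm{Poisson}(\mu)$.*

**Proposition 2.4.** *Suppose that Assumption 1.2 holds, $L/n\to\infty$ and $\kappa\Lambda(t)\to\mu\in(0,\infty)$. Then $\mathcal N(t)\xrightarrow{d}\mathrm{Poisson}(\mu)$.*

### 2.3. Proofs of Theorem 1.4 and Corollary 1.5

*Proof of Theorem 1.4.* Passing to subsequences, we may assume that $L/n\to\beta\in[0,\infty]$. If $\beta<\infty$, then $w\ge cL$ and $\kappa\to1$, so Proposition 2.3 applies. If $\beta=\infty$, Proposition 2.4 applies. This proves the Poisson limit.

The function $\kappa\Lambda$ decreases continuously from $\kappa\binom p2\to\infty$ to $0$. For each $\mu>0$ it therefore takes the value $\mu$ at some level $t$, and there $P(nJ_n\le t)\to e^{-\mu}$. Monotonicity in $t$ gives the uniform statement. □

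*Proof of Corollary 1.5.* Here $\varepsilon L\to0$. Let $t\sim2L$. By (2.3) and (2.4), the strong pairs contribute at most $pD\,p^{-2/(2-\delta)+o(1)}\to0$ to $\Lambda(t)$. Uniformly over weak pairs,

$$\pi_{r_\alpha}(t)\sim\frac{t^{n/2-1}e^{-t}}{2^{n/2}\Gamma(n/2)} .$$

Since $\kappa\sim(n-1)\log L/(2\sqrt{\pi L})$, we obtain

$$\kappa\Lambda(t)=(1+o(1))\frac{n-1}{8\sqrt\pi\,\Gamma(n/2)}\,p^2L^{(n-3)/2}(\log L)\,e^{-t}+o(1).$$

Now apply Theorem 1.4. □

### 2.4. Proof of Theorem 1.6

*Proof.* We first check the assumptions. In case (a), the principal minor on the indices $1,m+1,m+2$ equals $1-2\rho^2$, so $|\rho|\le1/\sqrt2$. Assumption 1.2 holds with $\varepsilon=0$.

In case (b), $|r_k|=1$ would imply $|r_{jk}|=1$ for all $j$, so $\sup_{k\ge1}|r_k|<1$. Take $k_p=p^{\eta_p}$ with $\eta_p\to0$ so slowly that $k_p\to\infty$ and $\varepsilon:=\sup_{k>k_p}|r_k|=o(1/L)$. Again Assumption 1.2 holds.

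In both cases the largest correlation occurs at a lag at most $p/2$. Let $H=\{1\le k<p:r_k\ge x\}$ be nonempty. Each row has at most $2|H|$ off-diagonal entries that are at least $x$. The total number of such pairs is

$$\sum_{k\in H}(p-k)\ge\max\{|H|^2/2,\ p/2\}\ge|H|\sqrt p/2 .$$

So Assumption 1.3 holds with $\nu=1/3$.

Put $F(t)=N_0\pi_0(t)+N_1\pi_\rho(t)$. By Proposition 2.1 and monotonicity, $e^{-F(t)}$ differs uniformly by $o(1)$ from the expression in the theorem. By Theorem 1.4 and monotonicity, it remains to show that $F(t)\to\mu\in(0,\infty)$ implies $\kappa\Lambda(t)\to\mu$. In case (a) this follows by counting the pairs.

In case (b), put $s=t/n$ and assume that $L/n\to\beta\in[0,\infty]$. The $m$ maximal lags contribute $(1+o(1))N_1\pi_\rho(t)$ to $\kappa\Lambda(t)$. All other correlations, and also $0$, are at most $\rho-c$.

If $\beta=0$, then $s>\rho$ eventually. All the other terms of $\kappa\Lambda(t)$ and of $F(t)$ then add up to at most $p^2e^{-cn}\to0$.

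If $\beta>0$, then $t=\max(t_0,t_1)+O(1)$. By (2.2), $s-r\asymp L/n$ for all $r\in[-1+\delta,\rho]$. For these $r$, (2.1) gives $-\partial_r(nI_r(s))\asymp L$. It follows from (2.4) that $\pi_r(t)\sim\pi_0(t)$ uniformly for $|r|\le\varepsilon$, and that $\pi_r(t)\le p^{-c'}\pi_\rho(t)$ for $r\le\rho-c$, with some $c'>0$. Thus the lags above $k_p$ contribute $(1+o(1))N_0\pi_0(t)$, and the remaining lags contribute $O(k_pp^{-c'})\to0$. □

### 2.5. Proof of Corollary 1.7

*Proof.* By (2.2), $\theta_0\asymp\theta_1\asymp\min(h,1)$. The statements about $d$ thus follow from Theorem 1.6. We also have $\log N_0\sim2L$, $\log N_1\sim L$ and

$$d=n\theta_0(s_1-s_0)+O(\log L).$$

In case (i), (2.1) gives $s_0\sim2h$, $\theta_0\sim2h$ and $s_1-\rho\sim h\sqrt{2(1+\rho^2)}$. Hence $d/(2L)\to\lambda+\sqrt2-2$. In case (iii), (2.3) gives $ns_0\sim2L$ and $ns_1\sim(1+\rho)L$, so $d\to-\infty$.

In case (ii), write $\rho$ for $\rho_*$. Then $s_j\to\hat s_j$, where $I_0(\hat s_0)=2\beta$ and $I_\rho(\hat s_1)=\beta$, with $\hat s_0>0$ and $\hat s_1>\rho$. It suffices to find the sign of $\hat s_1-\hat s_0$. If $\rho\le0$, then $I_\rho\ge I_0$ on $(0,\infty)$ by (2.1), so the sign is negative.

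Let $\rho>0$, and put $\varphi=2I_\rho-I_0$ on $[\rho,\infty)$. The number $y=\theta(0,s)/2\in(0,1/2)$ increases with $s$. We have $\varphi'(s)>0$ exactly when $K_\rho'(y)<K_0'(2y)$. After clearing denominators, this reads

$$(1+\rho^2)y+2(1-\rho^2)y^3>\rho .$$

So $\varphi'$ changes sign at most once, from negative to positive. Also $\varphi(\rho)<0$, and $\varphi(s)\to\infty$ by (2.3). Hence $\varphi$ has a unique zero $s_c$, and it is negative before $s_c$ and positive after it. Therefore $\hat s_1-\hat s_0$ has the sign of $s_c-\hat s_0$, which is the sign of $\beta_c(\rho)-\beta$. □

## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

Put $\psi(u)=(u-1-\log u)/2$. We use the Chernoff bounds

$$P(\chi_n^2\ge nu)\le e^{-n\psi(u)}\quad(u\ge1),\qquad P(\chi_n^2\le nu)\le e^{-n\psi(u)}\quad(0<u\le1).\tag{3.1}$$

Integrating the chi-square density and using Stirling's formula, we also have

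$$\log P(\chi_n^2>u)\le-\frac u2+\Big(\frac n2-1\Big)\log\frac un+Cn\qquad(u\ge2n).\tag{3.2}$$

**Lemma 3.1.** *Let $W$ be a Wishart matrix of fixed size with $n\to\infty$ degrees of freedom and scale matrix $\Gamma_n\to\Gamma>0$. Let $T$ be a fixed list of distinct entries of $W$ on or above the diagonal. Then the density of $(T-ET)/\sqrt n$ converges uniformly to a nondegenerate centered normal density that depends only on $\Gamma$.*

*Proof.* The characteristic functions converge by the central limit theorem. For symmetric $\Xi$,

$$\big|Ee^{i\operatorname{tr}(\Xi W)/\sqrt n}\big|=\big|\det(I-2i\Xi\Gamma_n/\sqrt n)\big|^{-n/2}\le(1+c\|\Xi\|_F^2/n)^{-n/4}.$$

The right side decreases in $n$ and is integrable for large $n$. Fourier inversion and dominated convergence finish the proof. □

### 3.2. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Put $t=ns$ and $S=S_{12}$. By (2.2), $\theta\sigma\to\infty$. Along subsequences we may assume that either $(\rho,s)$ converges or $s\to\infty$.

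In the first case $n\to\infty$ and $g_n\to1/\sqrt{2\pi}$. If $f$ is the tilted density of $S$, then

$$\pi_\rho(t)=\frac{e^{-nI_\rho(s)}}\theta\int_0^\infty e^{-y}f(t+y/\theta)\,dy .$$

The tilted mean and variance of $S$ are $t$ and $\sigma^2$. So Lemma 3.1 and dominated convergence give (2.4).

Now let $s\to\infty$. Put $a=v+s\to\infty$ and $b=v-s=(1-\rho^2)/2+o(1)$. Under the tilted law,

$$Y_1+Y_2=\sqrt{2a}\,G_1,\qquad Y_1-Y_2=\sqrt{2b}\,G_2,\qquad 2S=a|G_1|^2-b|G_2|^2,$$

where $G_1,G_2$ are independent standard normal vectors. Put $\xi=\langle G_1,G_2\rangle/|G_1|$, $Z=|G_2|^2-\xi^2$ and $y=S-t$. The variables $|G_1|^2,\xi,Z$ are independent with laws $\chi_n^2$, $N(0,1)$ and $\chi^2_{n-1}$.

Let $f_n$ be the $\chi_n^2$ density. Changing variables from $|G_1|^2$ to $y$, we get for every event $A$ determined by $(y,\xi,Z)$

$$P(S>t,\,A)=e^{-nI_\rho(s)}\frac{2f_n(n)}{a\theta}E_*[\Psi1_A],\qquad\Psi=\frac{f_n\big(n+[2y+b(\xi^2+Z-n)]/a\big)}{f_n(n)} .\tag{3.3}$$

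Under $P_*$ the variables $y,\xi,Z$ are independent, $y$ is exponential with rate $\theta\asymp1$, and $\xi,Z$ have the laws above.

For $u>-n$ we have $\log(f_n(n+u)/f_n(n))=(n/2-1)\log(1+u/n)-u/2$. This is at most $1$, and it tends to $0$ if $u=o(\sqrt n)$. Thus $\Psi\le e$, and $\Psi\to1$ in $P_*$-probability because $a\to\infty$. Finally $g_n=\sqrt{2n}f_n(n)$ and $a\sim2s$, so $2f_n(n)/a\sim g_n/\sigma$. This proves (2.4).

For the last assertion, let $t'=t_*+x/\theta$. Then $|t'-ns|=O(\log(\theta\sigma)/\theta)=o(\sigma)$. As functions of the level $ns$, $\sigma$ has bounded derivative and $\theta$ has derivative $\sigma^{-2}$. So both change by a factor $1+o(1)$ between $ns$ and $t'$, and

$$nI_\rho(t'/n)=\log N+\theta(t'-ns)+o(1).$$

Insert this in (2.4). □

The same representation gives the factor $\kappa$.

**Lemma 3.2.** *Let $L/n\to\infty$, $t\sim2L$ and $r_{12}\to0$. For fixed $\gamma>0$,*

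$$P\big(S_{12}>t,\ \max(|Y_1|^2,|Y_2|^2)\le t+\gamma w\big)\sim\operatorname{erf}\Big(\frac{\gamma w}{2\sqrt L}\Big)\,\pi_{r_{12}}(t).$$

*Proof.* We have $n=o(w)$ and $b\to1/2$. In the notation of (3.3),

$$\max(|Y_1|^2,|Y_2|^2)-t=y+b(\xi^2+Z)+|\xi|\sqrt{b\,\big(2t+2y+b(\xi^2+Z)\big)} .$$

Let $A$ be the event that this is at most $\gamma w$, and put $z=\gamma w/\sqrt{2bt}$. Since $y>0$, the event $A$ implies $|\xi|\le z$.

Condition $P_*$ on $|\xi|\le z$. Then $\xi$ is tight, and $y,Z$ keep their laws. Hence $\Psi\to1$ in probability, and $y+b(\xi^2+Z)=O_P(n)$, which is both $o_P(w)$ and $o_P(t)$. The density of $|\xi|$ is decreasing, so $|\xi|\le(1-\eta)z$ has conditional probability at least $1-\eta$ for every $\eta\in(0,1)$. It follows that the conditional probability of $A$ tends to $1$.

Therefore $E_*[\Psi1_A]\sim P(|\xi|\le z)=\operatorname{erf}(z/\sqrt2)$. As $z\sim\gamma w/\sqrt{2L}$ and erf is concave on $[0,\infty)$, the claim follows from (3.3). □

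*Proof of Proposition 2.2.* We may assume that $L/n\to\beta\in[0,\infty]$. After a linear change of the columns within each block, the rows have covariance $I+\mathsf E$, where $\mathsf E$ has zero diagonal blocks and $\|\mathsf E\|\le C\varepsilon$. Let $W_1,\dots,W_q$ be the Gram matrices of the blocks. Their marginal laws do not depend on $\mathsf E$.

By (3.1), outside an event of probability $O(p^{-M})$ we have

$$\|W_k-nI\|\le C(\sqrt{nL}+L)\quad\text{for all }k,\qquad\text{and also }W_k\ge cnI\text{ if }\beta<\infty .\tag{3.4}$$

For the lower bound, recall that the determinant of a $2\times2$ matrix $W_k$ is the product of a $\chi^2_n$ and a $\chi^2_{n-1}$ variable. It suffices to show that the likelihood ratio of $(W_1,\dots,W_q)$, relative to the case $\mathsf E=0$, tends to $1$ uniformly on the set (3.4).

*Case $\beta<\infty$.* Write a point of (3.4) as $nH$, with $H$ block diagonal. Then $cI\le H\le CI$, and $\Theta=I-H^{-1}$ has norm at most $Ch$. Let $f_\Sigma$ be the joint density of the diagonal blocks of a Wishart matrix $W$ with scale $\Sigma$. Tilting by $\exp(\operatorname{tr}(\Theta W)/2)$ turns the scale $I$ into $H$. It turns the scale $I+\mathsf E$ into

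$$\Gamma=(I-H\mathsf E\Theta)^{-1}H(I+\mathsf E)=H+H\mathsf EH+O(\varepsilon^2h).$$

Comparing the normalizing constants, we find

$$\frac{f_{I+\mathsf E}(nH)}{f_I(nH)}=\det(I-H\mathsf E\Theta)^{-n/2}\,\frac{f_\Gamma(nH)}{f_H(nH)} .$$

Since $\operatorname{tr}(H\mathsf E\Theta)=0$, the first factor is $\exp(O(n\varepsilon^2h^2))=\exp(O(\varepsilon^2L))\to1$. The matrix $H\mathsf EH$ has zero diagonal blocks. So the diagonal blocks of $n\Gamma$ differ from those of $nH$ by $O(n\varepsilon^2h)=o(\sqrt n)$. Along any subsequence on which $H$ converges, $\Gamma$ has the same limit, and Lemma 3.1 shows that the second factor tends to $1$.

*Case $\beta=\infty$.* The likelihood ratio of the data $Y$ in these blocks is

$$\det(I+\mathsf E)^{-n/2}\exp\big(-\tfrac12\operatorname{tr}(\mathsf FY'Y)\big),\qquad\mathsf F=(I+\mathsf E)^{-1}-I .$$

We obtain the ratio for the Gram matrices by rotating the blocks with independent Haar orthogonal matrices $O_k$ and averaging. Both $\log\det(I+\mathsf E)$ and the diagonal blocks of $\mathsf F$ are $O(\varepsilon^2)$. On (3.4) they contribute a factor $\exp(O(\varepsilon^2L))\to1$.

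The rest of the exponent is a sum of boundedly many centered terms $z\langle O_kx,O_ly\rangle$, with $k\ne l$, $|z|\le C\varepsilon$ and $|x|^2,|y|^2\le CL$. A coordinate of a uniform point on the sphere has even moments no larger than those of $N(0,1/n)$. Hence, for all real $z$,

$$Ee^{z\langle O_kx,O_ly\rangle}\le\exp\big(z^2|x|^2|y|^2/(2n)\big).$$

By the inequalities of Jensen and Hölder, the average lies between $1$ and $\exp(C\varepsilon^2L^2/n)\to1$. □

Both remaining propositions are proved by the method of moments. Suppose that each event $A_\alpha$ is determined by the Gram matrix of the pair $\alpha$. Put $U=\sum_\alpha1_{A_\alpha}$. Let $U_q^*$ be the number of ordered $q$-tuples of mutually non-adjacent pairs whose events all occur.

**Lemma 3.3.** *Under Assumption 1.2, if $EU\to\mu$ and $\max_i\sum_{\alpha\ni i}P(A_\alpha)\le p^{-c}$, then $EU_q^*\to\mu^q$ for every $q$.*

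*Proof.* By Proposition 2.2 with $M=2q+1$, we may replace the probability of each tuple by the product of its marginal probabilities. The products over the excluded tuples add up to at most $2q^2Dp^{-c}(EU)^{q-1}\to0$. □

### 3.3. Proof of Proposition 2.3

In this subsection the hypotheses of Proposition 2.3 are in force. Put $s=t/n$ and $\pi_\alpha=\pi_{r_\alpha}(t)$. Assumption 1.3 and the monotonicity of $\pi_\rho(t)$ in $\rho$ give

$$\max_i\sum_{\alpha\ni i}\pi_\alpha\le p^{-\nu}\Lambda(t)\le Cp^{-\nu}.\tag{3.5}$$

It follows that $s-r_\alpha\ge ch$ for all $\alpha$, with $c$ small. Otherwise (2.2) and (2.5), applied at the level $n(r_\alpha+ch)$, would contradict (3.5).

Call $\alpha$ *active* if $\pi_\alpha\ge p^{-3}$. The other pairs contribute at most $1/p$ to $\Lambda(t)$. For active $\alpha$, put $\theta_\alpha=\theta(r_\alpha,s)$ and $I_\alpha=I_{r_\alpha}(s)$. The bound $\pi_\alpha\le e^{-nI_\alpha}$, together with (2.2) and (2.5), shows that

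$$s-r_\alpha\asymp\theta_\alpha\asymp h,\qquad\pi_\alpha=e^{-nI_\alpha}p^{o(1)}.\tag{3.6}$$

Given an interval $T$, let $A_{ij}=\{S_{ij}>t,\ |Y_i|^2\in T,\ |Y_j|^2\in T\}$ for active pairs, and let $A_{ij}=\emptyset$ for the others. The variable

$$\zeta_{ij}=\frac{S_{ij}-r_{ij}|Y_i|^2}{|Y_i|\sqrt{1-r_{ij}^2}}$$

is standard normal and independent of $Y_i$.

**Lemma 3.4.** *The interval $T\subset[0,Cn]$ can be chosen with the following two properties.*

*(a) $\sum_\alpha P(\{S_\alpha>t\}\setminus A_\alpha)\to0$.*

*(b) For weak active pairs there are numbers $z_{ij}\in[0,C\sqrt L]$ such that $A_{ij}\subset\{\zeta_{ij}>z_{ij}\}$ and $\max_i\sum_je^{-z_{ij}^2/2}\le p^{-c}$, the sum running over such pairs.*

*Proof.* Let $\beta=0$, and take $T=\{u:|u-n|\le5\sqrt{nL}\}$. Then $P(\chi_n^2\notin T)\le p^{-3}$ by (3.1), which gives (a). For weak active pairs, (3.6) allows us to take $z_{ij}=(1-o(1))\sqrt n(s-r_{ij})$. By (2.1), $z_{ij}^2/2=(1+o(1))nI_{r_{ij}}(s)$. So (b) follows from (3.5) and (3.6).

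Let $\beta>0$, and define $\hat s>0$ by $I_0(\hat s)=2\beta$. There are at least $p^2/3$ weak pairs and $\Lambda(t)$ is bounded. Hence $\liminf s\ge\hat s$ by (2.5).

The function $\psi(u)+\hat s^2/(2u)$ has its unique minimum on $(0,\infty)$ at $\hat v=v(0,\hat s)>1$, and the minimum value is $2\beta$. Moreover $\psi(\hat v)=\beta-\frac14\log\hat v<\beta$. So the solution $u_1>1$ of $\psi(u_1)=\beta$ exceeds $\hat v$, and therefore $\hat s^2/(2u_1)>\beta$. Fix $u_2$ slightly larger than $u_1$, so that

$$u_2>\hat v,\qquad\psi(u_2)>\beta,\qquad\hat s^2/(2u_2)>\beta,$$

and take $T=[0,nu_2]$. Then (b) holds with $z_{ij}=(1-o(1))\hat s\sqrt{n/u_2}$.

In (a), the strong pairs contribute at most $2pDe^{-n\psi(u_2)}\to0$. For a weak pair, we tilt at $s'=\min(s,\hat s)\to\hat s$ and obtain

$$P(S_{ij}>t,\ |Y_i|^2>nu_2)\le e^{-nI_{r_{ij}}(s')}P\big(v(r_{ij},s')\chi_n^2>nu_2\big)\le p^{-2-c}.$$

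This proves (a). □

**Lemma 3.5.** *The sum of $P(A_\alpha\cap A_{\alpha'})$ over distinct adjacent pairs is at most $p^{-c}$.*

*Proof.* Let $\alpha=\{i,j\}$ and $\alpha'=\{k,l\}$ be distinct, adjacent and active. Call $l$ *free* if it is related by $\sim$ to none of $i,j,k$. Freeness of the other indices is defined in the same way.

*Step 1: some index is free.* By symmetry let it be $l$. Then $k\sim i$ or $k\sim j$. Put

$$V=\frac{Y_l-r_{kl}Y_k}{\sqrt{1-r_{kl}^2}},\qquad e=\frac{Y_k}{|Y_k|},\qquad\zeta=\zeta_{kl}=\langle e,V\rangle .$$

For $u\in\alpha$, write $Y_u=\gamma_uV+Y_u'$, where $(Y_k,Y_i',Y_j')$ is independent of $V$. Since $l$ is free, $|\gamma_u|\le C\varepsilon$.

Let $\tilde\zeta$ be an independent standard normal variable, and put $\tilde Y_u=Y_u+\gamma_u(\tilde\zeta-\zeta)e$. This resamples the component of $V$ along $e$. Thus $(\tilde Y_i,\tilde Y_j)$ has the law of $(Y_i,Y_j)$ and is independent of $\zeta$. On $A_\alpha\cap\{|\zeta|,|\tilde\zeta|\le5\sqrt L\}$ we have $\langle\tilde Y_i,\tilde Y_j\rangle>t-C\varepsilon\sqrt{nL}$. The Chernoff bound with parameter $\theta_\alpha$ and (3.6) give

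$$P(A_\alpha\cap A_{\alpha'})\le P\big(S_\alpha>t-C\varepsilon\sqrt{nL}\big)e^{-z_{kl}^2/2}+p^{-10}\le p^{o(1)}\pi_\alpha e^{-z_{kl}^2/2}+p^{-10}.$$

Sum over $l$ by Lemma 3.4(b), then over the at most $2D$ values of $k$, and then over $\alpha$. The total is at most $p^{-c}$.

*Step 2: no index is free.* This relation is symmetric, and each $\alpha$ has at most $6D^2$ such partners. It therefore suffices to prove

$$P(S_\alpha>t,\ S_{\alpha'}>t)\le p^{-c}\sqrt{\pi_\alpha\pi_{\alpha'}} .\tag{3.7}$$

Write the coordinates $x_u$, $u\in\alpha\cup\alpha'$, of one observation as linear forms in a standard normal vector $G\in\mathbb R^4$. We claim that

$$\operatorname{Var}(yx_ix_j-y'x_kx_l)\ge c(y^2+y'^2)\qquad\text{for all real }y,y'.$$

If not, compactness gives a correlation matrix with off-diagonal entries in $[-1+\delta,1-\delta]$, and $(y,y')\ne0$, for which $yx_ix_j=y'x_kx_l$ as polynomials in $G$. By unique factorization, two forms with different indices are then proportional. This is impossible.

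Write $\theta_\alpha x_ix_j=G'QG/2$ and $\theta_{\alpha'}x_kx_l=G'Q'G/2$ with symmetric matrices $Q,Q'$. Both have bounded norm and are smaller than $I$. By the claim and (3.6), $\|Q-Q'\|_F^2\ge ch^2$.

The function $\Phi(Q)=-\frac12\log\det(I-Q)$ has second derivative $\frac12\operatorname{tr}[((I-Q)^{-1}\Delta)^2]\ge c\|\Delta\|_F^2$ in the direction $\Delta$, on the segment between $Q$ and $Q'$. Hence the left side of (3.7) is at most

$$\exp\Big(n\Phi\Big(\frac{Q+Q'}2\Big)-\frac{\theta_\alpha+\theta_{\alpha'}}2\,t\Big)\le\exp\Big(-\frac n2(I_\alpha+I_{\alpha'})-cL\Big).$$

Now (3.7) follows from (3.6). □

By (3.5) and Lemmas 3.3 and 3.4(a), we have $EU_q^*\to\mu^q$ for every $q$.

**Lemma 3.6.** *For every fixed $q$, $EU^q\le p^{o(1)}$.*

*Proof.* Put $\Delta=\max_i\#\{j:A_{ij}\text{ occurs}\}$, and fix an integer $M$. If $\Delta>(M+1)D$, a greedy choice yields indices $i,j_1,\dots,j_M$, no two of them related by $\sim$, such that all the events $A_{ij_k}$ occur.

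Given $Y_i$, the variables $\zeta_{ij_k}$ are jointly normal and standard, with correlations $O(\varepsilon)$. The Chernoff bound for $\sum_kz_{ij_k}\zeta_{ij_k}$ gives

$$P\Big(\bigcap_kA_{ij_k}\Big)\le\exp\Big(-(1-o(1))\sum_kz_{ij_k}^2/2\Big)\le p^{o(1)}\prod_ke^{-z_{ij_k}^2/2}.$$

By Lemma 3.4(b), $P(\Delta>(M+1)D)\le p^{1-cM+o(1)}$, where $c$ does not depend on $M$. Since $\Delta\le p$, a large $M$ yields $E\Delta^q\le p^{o(1)}$.

Each occurring pair is adjacent to at most $2D\Delta$ occurring pairs, itself included. So $U_q^*\ge(U-2qD\Delta)_+^q$, and therefore $EU^q\le C(D^qE\Delta^q+EU_q^*)\le p^{o(1)}$. □

*Proof of Proposition 2.3.* The falling factorial $(U)_q$ equals $U_q^*$ unless two distinct adjacent pairs occur. By the Cauchy–Schwarz inequality and Lemmas 3.5 and 3.6,

$$0\le E(U)_q-EU_q^*\le(EU^{2q})^{1/2}p^{-c/2}\to0 .$$

Thus $E(U)_q\to\mu^q$ for all $q$, and $U$ converges to the Poisson law with mean $\mu$. By Lemma 3.4(a), $P(\mathcal N(t)\ne U)\to0$. □

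### 3.4. Proof of Proposition 2.4

In this subsection the hypotheses of Proposition 2.4 are in force. Put $\ell=\log(L/n)\to\infty$. Then

$$w\sim(n-1)\ell/2,\qquad n=o(w),\qquad w=o(L),\qquad\varepsilon L=o(\sqrt n).$$

So errors of order $n$ in a logarithm will be harmless.

**Lemma 3.7.** *We have $t=2L+(n-3)\ell/2+o(w)$ and $p^2\kappa\pi_0(t)=e^{o(w)}$. The strong pairs contribute $o(1)$ to $\Lambda(t)$, and each weak pair has $P(S_\alpha>t)=p^{-2+o(1)}$.*

*Proof.* For $t'\sim2L$, formulas (2.3) and (2.4) give

$$\log\pi_r(t')=-\frac{t'}{1+r}+\Big(\frac n2-1\Big)\ell+O(n).\tag{3.8}$$

Hence the strong pairs contribute at most $pD\,p^{-2/(2-\delta)+o(1)}\to0$ to $\Lambda(t')$. For weak pairs, $t'/(1+r)=t'+O(n)$.

Next, $\kappa\asymp\min(1,w/\sqrt L)$. If $w\le\sqrt L$, this gives $\log\kappa=-\ell/2+o(w)$. If $w>\sqrt L$, the same formula holds because $\ell=o(w)$.

At the levels $t'=2L+(n-3)\ell/2\pm\eta w$, with $\eta>0$ fixed, the weak pairs therefore contribute $\exp(\mp\eta w+o(w))$ to $\kappa\Lambda(t')$. Monotonicity gives the formula for $t$. The other assertions then follow from (3.8). □

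Fix $\eta\in(0,1)$, and put $u_\pm=t+(1\pm\eta)w$. By Lemma 3.7, $t+w=2L+(n-2)\ell+o(w)$. So (3.2) gives

$$p\,P(\chi_n^2>u_+)\le e^{-\eta w/2+o(w)}\to0 .\tag{3.9}$$

Let $\tau=P(N(0,1)>t/\sqrt{u_-})$. We have $t^2/u_-\ge2t-u_-=t-(1-\eta)w$ and $t/\sqrt{u_-}\asymp\sqrt L$. The normal tail bound yields

$$\log(p\tau)\le L-\frac t2+\frac{(1-\eta)w}2-\frac\ell2+O(1)=-\frac{\eta w}2+o(w).\tag{3.10}$$

For weak pairs define

$$A_{ij}=\{S_{ij}>t,\ |Y_i|^2\le u_-,\ |Y_j|^2\le u_-\},$$

and for strong pairs let $A_{ij}=\emptyset$. Let $U$ count the events that occur. Let $U_+$ be the same count with $u_+$ in place of $u_-$.

**Lemma 3.8.** *For every fixed $q$, $E(U)_q-EU_q^*\to0$.*

*Proof.* We must sum $P(A_{\alpha_1}\cap\dots\cap A_{\alpha_q})$ over tuples of distinct weak pairs that are not mutually non-adjacent. Let $\mathcal V$ be the union of the pairs. Each set $\mathcal V$ arises from boundedly many tuples.

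*Case 1: $\mathcal V$ contains a strong pair.* On the event in question, the Cauchy–Schwarz inequality gives

$$|Y_i|^2\ge t^2/u_-=(2-o(1))L\qquad\text{for all }i\in\mathcal V .$$

For one index this has probability at most $p^{-1+o(1)}$, by (3.2). For two indices it has probability at most $p^{-2/(2-\delta)+o(1)}$, since $|Y_i|^2+|Y_j|^2$ is stochastically at most $(2-\delta)\chi^2_{2n}$.

Suppose that the connected components of $\mathcal V$ under $\sim$ consist of $k$ singletons and $k'\ge1$ larger sets. There are at most $Cp^{k+k'}D^{2q}$ such sets $\mathcal V$. Apply Proposition 2.2 to the singletons and to two indices from each larger component. The total is at most

$$Cp^{k+k'}D^{2q}\,p^{-k-2k'/(2-\delta)+o(1)}+o(1)\to0 .$$

*Case 2: $\mathcal V$ contains no strong pair.* Then two of the $\alpha_k$ share an index. The correlation matrix on $\mathcal V$ is $I+O(\varepsilon)$, and on the event all squared lengths are at most $3L$. So the density of $(Y_i)_{i\in\mathcal V}$ relative to independent columns is at most $\exp(C\varepsilon(n+L))=e^{o(w)}$ there. We may therefore compute with independent columns.

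Consider the graph with edges $\alpha_1,\dots,\alpha_q$, and take a spanning tree of a component with $k$ vertices. Remove leaves one at a time, keeping the bounds on the lengths of the remaining columns. Each removal gives a factor at most $\tau$. By Lemma 3.2, the last edge gives a factor at most $C\kappa\pi_0(t)$. After summing over the labels of its vertices, the component contributes at most

$$Cp^2\kappa\pi_0(t)\,(p\tau)^{k-2}\le\exp\big(-(k-2)\eta w/2+o(w)\big),$$

by Lemma 3.7 and (3.10). Some component has $k\ge3$, and there are boundedly many graph shapes. So the total tends to $0$. □

*Proof of Proposition 2.4.* By Lemma 3.7 and (3.9), $P(\mathcal N(t)\ne U_+)\to0$. Put $x=w/(2\sqrt L)$. Lemmas 3.2 and 3.7 give

$$EU\sim\mu\,\frac{\operatorname{erf}((1-\eta)x)}{\operatorname{erf}(x)},\qquad EU_+\sim\mu\,\frac{\operatorname{erf}((1+\eta)x)}{\operatorname{erf}(x)} .$$

By concavity, both ratios lie in $[1-\eta,1+\eta]$. Since $U\le U_+$, we get $\limsup P(\mathcal N(t)\ne U)\le2\eta\mu$.

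Take any subsequence on which $EU$ converges, say to $\mu_\eta\in[(1-\eta)\mu,\mu]$. By Lemma 3.7, $\sum_{\alpha\ni i}P(A_\alpha)\le p^{-1+o(1)}$ for all $i$. Lemmas 3.3 and 3.8 then give $E(U)_q\to\mu_\eta^q$ for all $q$, so $U$ converges to the Poisson law with mean $\mu_\eta$. Consequently

$$\limsup\big|P(\mathcal N(t)=k)-e^{-\mu}\mu^k/k!\big|\le3\eta\mu\qquad\text{for every }k\ge0 .$$

Letting $\eta\downarrow0$ completes the proof. □

## 4. Applications

Let the observations be i.i.d. $N_p(\boldsymbol 0,\boldsymbol\Sigma)$, and fix a level $\alpha\in(0,1)$. If the mean is unknown and $n\ge3$, we may center the columns. The centered inner products have the joint law of the $S_{ij}$ for a sample of size $n-1$.

**Example 4.1.** Consider $H_0:\boldsymbol\Sigma=\boldsymbol I_p$. Under $H_0$, Theorem 1.4 and Proposition 2.1 give $\theta_0(nJ_n-t_0)\xrightarrow{d}\mathcal G$. The test that rejects when

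$$\theta_0(nJ_n-t_0)>-\log\log\frac1{1-\alpha}$$

has asymptotic size $\alpha$ as $p\to\infty$, for every sequence of sample sizes $n\ge2$.

**Example 4.2.** Consider $H_0:\boldsymbol\Sigma=\boldsymbol R$, where $\boldsymbol R$ is a given matrix satisfying Assumptions 1.2 and 1.3. Under $H_0$, Theorem 1.4 shows that $\kappa\Lambda(nJ_n)$ converges to a standard exponential variable. The test that rejects when

$$\kappa\Lambda(nJ_n)<-\log(1-\alpha)$$

therefore has asymptotic size $\alpha$. For the matrices of Theorem 1.6, one may replace $\kappa\Lambda(t)$ by $e^{-\theta_0(t-t_0)}+e^{-\theta_1(t-t_1)}$. The same rejection rule then serves in both phases and in the critical windows.
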